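\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\C{\mathbb C}\def\B{\mathbb B}
\def\Im{\operatorname{Im}}\def\Re{\operatorname{Re}}\def\xx{\mathcal X}

\title{GOE eigenvalue statistics of the sinc random matrix\\ in a three-dimensional ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the Euclidean random matrix with entries $\sin(c|X_i-X_j|)/(c|X_i-X_j|)$, whose eigenvalues are the collective decay rates of a cloud of $N$ atoms. The points $X_i$ are independent, with a positive, radial, Lipschitz density on the closed unit ball of $\R^3$, and $N/c^2$ is fixed. We prove that the rescaled eigenvalues around a bulk energy, drawn from any absolutely continuous law, converge to the bulk point process of the Gaussian orthogonal ensemble. In particular, the mean level spacing distribution is that of the GOE. The eigenvector of the first eigenvalue above this energy has asymptotically Gaussian entries with an explicit variance profile. We also determine the limiting eigenvalue distribution, which differs, already for uniform points, from the prediction of free probability. The proof uses neither Dyson Brownian motion nor loop equations. It identifies the law of the resolvent at a real energy through a unitary symmetry that appears in the limit.
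\end{abstract}

\section{Introduction}
This paper is about the kernel random matrix
\begin{equation}\label{A}
A_N(i,j)=\frac{\sin(c|X_i-X_j|)}{c|X_i-X_j|},\qquad A_N(i,i)=1,
\end{equation}
where $X_1,\dots,X_N$ are i.i.d.\ points of $\R^3$. It is the imaginary part of the Green matrix of the Helmholtz equation. In optics, its eigenvalues are the rates at which a cloud of atoms releases a shared photon \cite{SG,V}. A cloud of unit size radiates into about $c^2$ modes, so the number of points is comparable to the number of modes when $N/c^2=b$ is fixed. This regime of fixed optical thickness is the three-dimensional form of the regime $c\asymp N$ that Jebalia and Souabni \cite{JS} consider on an interval. Earlier work follows three lines.

The first compares the matrix with an integral operator \cite{KG,BK}. For \eqref{A} with $c$ fixed, this was done by Angelone, Cunden, Facchi and Viggiano \cite{ACFV}. It requires many more points than modes.

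The second is due to Skipetrov and Goetschy \cite{SG}. They write $A_N=HTH^T$ with $T$ deterministic, and predict the eigenvalue distribution by treating the factors as free. Jebalia and Souabni \cite{JS} study the truncation of this factorization for band-limited kernels on an interval.

The third concerns individual eigenvalues. Viggiano et al.\ \cite{V} found numerically, for Gaussian clouds at fixed $b$, that the bulk statistics are those of the Gaussian orthogonal ensemble (GOE). We know of no proof, for any shape of the cloud. Universality is usually proved by Dyson Brownian motion \cite{EY} or, more recently, by loop equations \cite{BH}, which have reached regular graphs of fixed degree \cite{HHW}. These arguments rely on perturbing a few entries at a time. The matrix \eqref{A} is dense and depends on only $3N$ real random variables, each of which affects a whole row. With so little randomness even a local law is delicate, see \cite{AL}. In addition, about $\sqrt N$ pairs of points lie within a wavelength of each other and produce entries of order one.

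In this work we prove GOE universality for \eqref{A}, for every fixed $b>0$ and every positive, radial, Lipschitz density on the closed unit ball. This includes uniform points and truncated Gaussian clouds. The local statements are averaged over the energy, against an arbitrary fixed density on the bulk. Theorem \ref{main} gives the limiting eigenvalue distribution, the convergence of the local eigenvalue process to the GOE process $\mathrm{Sine}_1$, the GOE spacing law, and Gaussian eigenvector entries. The limiting distribution solves an equation that couples the points of the ball to the lines crossing it.

The proof has three parts. First, we replace the points not yet revealed by an absorbing deterministic medium, and reveal them one at a time. The resolvent is then almost a martingale, and its entrywise squares obey a stable Riccati equation (Proposition \ref{local}). Second, we show that the resolvent at a real energy, evaluated at finitely many test points, is asymptotically invariant under orthogonal conjugation. This holds whether or not the test points belong to the cloud (Theorem \ref{rot}). Third, adding a test point to the cloud acts on this matrix through a diagonal unitary. We thus get two different copies of the orthogonal group. Together they generate the special unitary group, and this determines the law (Theorem \ref{cauchy}).

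Several ingredients come from elsewhere. The medium is the coherent potential of \cite{So}, and the martingale is a discrete relative of the characteristics of \cite{SW}. The second part is in the spirit of the Gaussian behaviour of typical projections \cite{DF}, and uses P\'olya's characterization of the normal law. Cauchy laws for resolvents appear in \cite{Br,AW}. Recovering a point process from the corners of a Cauchy matrix goes back to \cite{BO}, and Schur complements were used for universality in \cite{BEYY}.

\section{General Approach}
An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $Y\prec Y'$, or $Y=O_\prec(Y')$, if $|Y|\le N^\epsilon Y'$ w.o.p.\ for every $\epsilon>0$. These bounds are uniform in all indices, so union bounds are allowed. Constants are denoted by $C$.

\medskip\noindent{\bf Freedman's inequality for matrices \cite{Tr}.} Let $Y_i$ be $n\times n$ martingale differences with $\|Y_i\|\le R$. Let $V$ be the larger of the norms of $\sum\E_{i-1}Y_iY_i^*$ and $\sum\E_{i-1}Y_i^*Y_i$. Then
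\[
\P\Big(\Big\|\sum Y_i\Big\|\ge s,\ V\le v\Big)\le 2n\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).
\]
In particular, for independent matrices $0\le Y_i\le R$ of size at most $N^C$, with probability $1-o(1)$,
\begin{equation}\label{chern}
\Big\|\sum Y_i\Big\|\le 2\Big\|\sum\E Y_i\Big\|+CR\log N .
\end{equation}

\subsection{Approximation of the missing vectors by an effective medium}
Let $\mathcal H$ be a real Hilbert space. We extend its inner product $(\cdot,\cdot)$ \emph{bilinearly} to complex vectors. Fix $0<\kappa\le1/3$ and $E>0$. We are given a real symmetric operator $S_0$ of finite rank and a set $U$ of $n$ \emph{sites}, where $N^{1+\kappa}\le n\le N^2$. Each site carries a real vector $v_x$ and a number $g_x$ with $|g_x|\le C$ and $\Im g_x\ge1/C$.

\begin{definition}
Let $y_1,y_2,\dots$ be a uniformly random ordering of $U$. At stage $j$, the sites $y_1,\dots,y_j$ are \emph{occupied}, and the set $U_j$ of the others is \emph{vacant}. Put
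\[
S_j=S_0+\sum_{i\le j}v_{y_i}v_{y_i}^T,\qquad
G^{j,k}=\Big(S_j+\frac kn\sum_{x\in U_j}\frac{v_xv_x^T}{1+g_x}-E\Big)^{-1},\qquad \Gamma^{j,k}(w,w')=(w,G^{j,k}w').
\]
\end{definition}
We assume that $E$ is not an eigenvalue of any possible $S_j$. Taking imaginary parts then shows that the inverse exists. Set
\[
w_x=\frac{v_x}{\sqrt{\Im g_x}},\qquad \tau_x=\frac{\Im g_x}{1+g_x},\qquad \varsigma_x=\frac{\tau_x}{|\tau_x|},\qquad \varpi(\{x\})=\frac{|\tau_x|^2}{n},\qquad Z=\varpi(U).
\]
As an argument of $\Gamma=\Gamma^{j,k}$, a site $x$ stands for $w_x$. Kernels on $U_j\times U_j$ act on $L^2(U_j,\varpi)$, and $\|\cdot\|_s$ is the norm of $L^s(U_j,\varpi)$. Since $\Im\tau_x=-|\tau_x|^2$, we have the Ward identity and its consequence
\begin{equation}\label{ward}
\|w\|_{j,k}^2:=(\bar w,\Im G^{j,k}\,w)=k\|\Gamma(\cdot,w)\|_2^2,\qquad \|\Gamma\|\le 1/k .
\end{equation}
The inequality follows by taking $w=\int f(z)w_z\,d\varpi(z)$. For vacant $x,y$ we define
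\[
\delta_x=\Gamma(x,x)-\frac{g_x}{\Im g_x},\quad P(x,y)=k|\Gamma(x,y)|^2,\quad L(x,y)=k\varsigma_x\Gamma(x,y)^2\varsigma_y,\quad J(x,y)=\frac1Z .
\]
By \eqref{ward}, $P1=1+\Im\delta$. Our only hypothesis concerns the initial stage, which is not random. Fix $\gamma>0$, and let $N/2\le M\le2N$.

\medskip\noindent{\bf Condition $(\mathrm A_M)$.} At $(j,k)=(0,M)$, we have $|\delta_x|\le N^{-\kappa}$ and $|\Gamma(x,y)|\le N^{-\kappa}$ for all $x\ne y$. Moreover $P-J\le1-\gamma$ and $\Re L\le1-\gamma$ as quadratic forms.

\medskip
We write $\Gamma_k=\Gamma^{M-k,k}$ and $U(k)=U_{M-k}$, and let the \emph{time} $k$ decrease from $M$. Fix $\epsilon_0>0$, take a final time $N^{\epsilon_0}\le k_*\le N^\kappa$, and put
\[
\phi=1/k_*,\qquad\theta=\phi^{1/3}.
\]
Both $N/n$ and $1/k$ are at most $\phi$ when $k\ge k_*$.

\begin{lemma}\label{step}
Suppose that $\max|\delta_x|\le\theta$ at a time $k\ge k_*$. Let $y$ be the next occupied site, $\Gamma=\Gamma_k$ and $\Gamma^\flat=\Gamma^{M-k,k-1}$. Then
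\begin{equation}\label{one}
\begin{gathered}
\Gamma_{k-1}(w,w')=\Gamma^\flat(w,w')-\tilde\tau_y\Gamma^\flat(w,y)\Gamma^\flat(y,w'),\\
\Gamma^\flat=\Gamma+\Gamma\mathcal B\Gamma,\qquad \E_y\Gamma_{k-1}=\Gamma+\Gamma\mathcal A\Gamma .
\end{gathered}
\end{equation}
Here $\tilde\tau_y=\tau_y-\tau_y^2\delta_y+O(\theta^2)$, and $\mathcal A,\mathcal B$ are operators on $L^2(U(k),\varpi)$, independent of $y$, with $\|\mathcal B\|\le C$ and $\|\mathcal A-\varsigma^2\delta\|\le C\theta^2$.
\end{lemma}
\begin{proof}
The resolvent identity gives $\Gamma^\flat=\Gamma+\Gamma\bar\tau^{-1}\Gamma^\flat$. By \eqref{ward}, $\mathcal B=\bar\tau^{-1}+O(1/k)$ and $\Gamma^\flat(y,y)=\Gamma(y,y)+O(1/k)$. Occupying $y$ adds $(\Im g_y-\frac{k-1}n\tau_y)w_yw_y^T$. The Sherman--Morrison formula gives the first identity, with $1/\tilde\tau_y=1/\tau_y+\delta_y+O(\phi)$. Finally, $\E_y$ is integration against $(1+O(\phi))|\tau|^{-2}d\varpi$, and $\tilde\tau/|\tau|^2=\bar\tau^{-1}-\varsigma^2\delta+O(\theta^2)$. The term $\bar\tau^{-1}$ cancels against $\mathcal B$.
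\end{proof}

We follow a site only while it is vacant. So we put $u_y(w)=\Gamma^\flat(w,y)$, except that $u_y(y)=0$, and use the increment
\[
\Delta=\Delta_0-\tilde\tau_y\,u_y\otimes u_y,\qquad \Delta_0=\Gamma\mathcal B\Gamma .
\]
It is the true increment unless an argument is the site $y$. In that case the quantity is frozen after this step. The modification changes $\E_y\Delta(w,w')$ by $O(|\Gamma^\flat(w,w')|/n)$. If $\|w\|^2_{M-k,k}\le2$ and $\Gamma(w,\cdot)$ is bounded, then \eqref{ward}, Cauchy--Schwarz and interpolation give, for $2\le s\le\infty$,
\begin{equation}\label{rows}
\|\Delta_0(w,\cdot)\|_s\le Ck^{-1-1/s},\qquad \|\E_y\Delta(w,\cdot)\|_s\le C\theta k^{-1-1/s}.
\end{equation}

\subsection{Resolvent estimates in high probability}
A vector is \emph{known at time $k'$} if it depends only on the sites occupied by then and on independent randomness.

\begin{proposition}\label{local}
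Assume $(\mathrm A_M)$, and put $\epsilon_k=24k/(\gamma N)+\phi^{1/4}$.
\begin{enumerate}
\item[(a)] For $k_*\le k\le M$ and distinct $x,y\in U(k)$, we have $|\delta_x|+|\Gamma_k(x,y)|\prec\phi^{1/2}$. Moreover $\|P-J\|\le\epsilon_k$ and $\|L\|\le\epsilon_k$ w.o.p.
\item[(b)] Let $w$ be real and known at time $k'\ge k_*$. Suppose that $\|w\|_{M-k',k'}$ and $\|\Gamma_{k'}(w,\cdot)\|_\infty$ are at most $\phi^{1/2}$. Then $\|\Gamma_{k_*}(w,\cdot)\|_\infty\le1$ w.o.p.
\item[(c)] There is an event $\Omega$ of overwhelming probability such that, for every complex $w$ known at time $k'\ge k_*$, the conditional expectation of $1_\Omega\|w\|^2_{M-k_*,k_*}$ is at most $2\|w\|^2_{M-k',k'}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Stop as soon as some $|\delta_x|$ or some off-diagonal $|\Gamma(x,y)|$ exceeds $\theta$, or $\|P-J\|$ or $\|L\|$ exceeds $\epsilon_k$. For (b), stop also if $\Im\Gamma(w,w)>2$ or $\|\Gamma(w,\cdot)\|_\infty>\theta$. We improve each of these bounds up to and including the stopping time, so w.o.p.\ there is no stop. Below, $w,w'$ are sites or the vector in (b). Before the stop, $|u_y|\le2\theta$ and $\|u_y\|_4^4\le C\theta^2/k$. We use two elementary facts. For each fixed $a>0$, $\sum_k\epsilon_k^a/k\le C_a$. By Schur's test, the norm of the entrywise product of two symmetric kernels is at most the product of the largest $L^2$ norms of their rows.

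\emph{Step 1: fourth moments.} Let $f=\Gamma_k(w,\cdot)$ and $F_k=\|f\|_4^4$. We claim that $F_k\prec\phi/k$. At the initial time, $F_k\le C\phi/k$. Fix $l\ge k_*$, and for $k\ge l$ put $Y_k=F_k+\phi/l$. Then $Y_k\ge\phi/k$ and $Y_k\ge l^{-2}$. Writing $\Delta$ for $\Delta(w,\cdot)$, we have $Y_{k-1}\le Y_k(1+\xi_1+\xi_2)$, where
\[
\xi_1=\frac4{Y_k}\int|f|^2\Re(\bar f\Delta)\,d\varpi,\qquad \xi_2=\frac C{Y_k}\int\big(|f|^2|\Delta|^2+|\Delta|^4\big)d\varpi .
\]
Here $\xi_1^2\le C\xi_2\le C$, because $\|\Delta\|_4^4\le C(k^{-5}+\theta^6/k)\le CY_k$. By \eqref{rows},
\[
|\E_y\xi_1|\le C\theta k^{-5/4}Y_k^{-1/4}\le C\phi^{1/12}/k .
\]
The term $\Delta_0$ contributes $O(k^{-3/2})$ to $\xi_2$, and the fourth power of the rank one term contributes $O(\theta^2/k)$ to $\E_y\xi_2$. The kernel $k|\Gamma^\flat|^2$ equals $J+O(\epsilon_k)$ in operator norm. Hence the remaining term is controlled by
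\[
\iint|\Gamma^\flat(w,y)|^2|\Gamma^\flat(y,z)|^2|f(z)|^2d\varpi\,d\varpi\le C(\epsilon_kY_k/k+k^{-3}).
\]
So $|\E_y\xi_1|+\E_y\xi_2\le C(\epsilon_k+\phi^{1/12})/k+Cl^2/k^3$, which has a bounded sum over $k\ge l$. Expanding $(1+\xi_1+\xi_2)^r$, we get $\E Y_l^r\le C_r(\phi/l)^r$ for the stopped process and every $r$. This proves the claim.

\emph{Step 2: entries.} The martingale part of $\Gamma_k(w,w')$ has jumps $O(\theta^2)$. By Step 1 and Cauchy--Schwarz, its conditional variances are $O_\prec(\phi/k)$. By Freedman's inequality it is $O_\prec(\phi^{1/2})$. The drift of $\delta$ is $k^{-1}\bar\varsigma L(\varsigma\delta)+O(\theta^2/k)$. The norm of $L$ on $L^\infty$ is at most $2$, so by Riesz--Thorin its norm on $L^s$ is at most $2\epsilon_k^{2/s}$. Gronwall's lemma gives $\|\delta\|_s\prec\phi^{1/2}$ for every fixed $s\ge2$. Since $\|\delta\|_\infty\le Cn^{1/s}\|\delta\|_s$, we get $\|\delta\|_\infty\prec\phi^{1/2}$. By Lemma \ref{step}, every $\Gamma_k(w,w')$ now has drift $O_\prec(\phi^{1/2}/k)$. It therefore stays within $O_\prec(\phi^{1/2})$ of its initial value.

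\emph{Step 3: the Riccati equation.} Let $Q_k$ be $P/k$ or $L/k$, extended by zero outside $U(k)$. Let $Q^+$ be the same kernel formed from $\Gamma+\Delta$. Up to conjugations, unimodular diagonal factors and bounded scalars, the random part of $Q^+$ consists of terms of two kinds:
\[
Y_1=u_y\Gamma^\flat u_y,\qquad Y_2=u_y^2\otimes u_y^2\ \text{ or }\ |u_y|^2\otimes|u_y|^2 .
\]
In $Y_1$, $u_y$ acts by multiplication. Both have norm $O(\theta^2/k)$. We have $Y_1Y_1^*\le C\theta^2k^{-2}|u_y|^2$ and $\E_y|u_y(x)|^2\le C/k$. Also $\|\E_yY_2Y_2^*\|\le C(\theta^2/k)k^{-2}$ by Schur's test. The same holds for the adjoints. Thus the conditional variances are $O(\theta^2k^{-3})$, and the martingale accumulated by time $k$ has norm $O_\prec(\theta/k)$.

For the conditional mean, write each entry of $\E_yQ^+$ as a squared mean plus a variance. By \eqref{rows}, the squared mean is $Q_k+O(\theta k^{-2})$ in operator norm. The second moment of $\tilde\tau_yu_y\otimes u_y$ gives the operator square $Q_k^2+O(\theta k^{-2})$, and its squared mean is $O(k^{-3})$. Summing, we find on $U(k)\times U(k)$ that
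\begin{equation}\label{ric}
Q_k=Q_M+\sum_{k<k'\le M}Q_{k'}^2+O_\prec(\theta/k).
\end{equation}
Now $PJ$, $JP$ and $J^2$ all equal $J+O(\theta)$, and $\sum_{k<k'\le M}k'^{-2}=1/k-1/M+O(k^{-2})$. So \eqref{ric} also holds for $Q_k=(P-J)/k$.

Take $Q_k=(P-J)/k$ or $L/k$. In both cases $\|MQ_M\|\le3$, and the Hermitian part of $MQ_M$ is at most $1-\gamma$. Let $D_k=\sum_{k<k'\le M}1_{U(k')}$, a multiplication operator between $0$ and $M$. The Hermitian part of $1-D_k^{1/2}Q_MD_k^{1/2}$ is at least $\gamma$. Therefore
\[
\widehat Q_k:=Q_M(1-D_kQ_M)^{-1}=Q_M+Q_MD_k^{1/2}(1-D_k^{1/2}Q_MD_k^{1/2})^{-1}D_k^{1/2}Q_M
\]
has norm at most $24/(\gamma N)$. It satisfies $\widehat Q_{k-1}-\widehat Q_k=\widehat Q_k1_{U(k)}\widehat Q_k+O(N^{-3})$. Let $e_k$ be the norm of $Q_k-\widehat Q_k$ on $U(k)\times U(k)$. By \eqref{ric},
\[
e_k\le O_\prec(\theta/k)+\sum_{k'>k}\frac{2\epsilon_{k'}}{k'}\,e_{k'} .
\]
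Gronwall's lemma gives $ke_k\prec\phi^{1/3}$, which improves the bound $\epsilon_k$. This proves (a) and (b).

For (c), let $\Omega$ be the event that there is no stop in (a). By treating real and imaginary parts separately, we may assume that $w$ is real. By \eqref{one} and \eqref{ward}, each step multiplies the expectation of $\Im\Gamma(w,w)$ by at most $1+C\theta/k$. The product of these factors tends to $1$.
\end{proof}

We also need the occupied sites. Define the \emph{test vector} $\hat w_x$ and the real number $s_x$ by
\[
\hat w_x=w_x,\quad s_x+i=\frac{g_x}{\Im g_x}\quad(x\text{ vacant}),\qquad
\hat w_x=|1+g_x|w_x,\quad s_x+i=\frac{g_x(1+\bar g_x)}{\Im g_x}\quad(x\text{ occupied}).
\]
At the step where $y$ becomes occupied, \eqref{one} gives
\begin{equation}\label{occ}
\Gamma_{k-1}(y,w)=\big((1+g_y)^{-1}+O_\prec(\phi^{1/2})\big)\Gamma^\flat(y,w).
\end{equation}
The operator $G^{j,k}$ depends only on the \emph{set} of occupied sites. By exchangeability, any one or two of them may be taken to be the last ones. Hence, for all $x,x'\in U$,
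\begin{equation}\label{all}
\Gamma_{k_*}(\hat w_x,\hat w_{x'})=(s_x+i)1_{x=x'}+O_\prec(k_*^{-1/2}).
\end{equation}

\subsection{Orthogonal invariance at a real energy}
Let $V\subset U$ be deterministic with $|V|\ge n/C$, and condition on the first $j$ sites. A \emph{vacant}, respectively \emph{occupied}, test law is the law of $\hat w_x$ with $x$ uniform in $V\cap U_j$, respectively in $V\setminus U_j$. Let $\nu_0$ be the vacant law with $V=U$. The \emph{mixed} test law is that of $(w+w')/\sqrt2$, where $w,w'$ are independent with law $\nu_0$. We denote by $\mathcal N$ a standard normal variable.

\begin{lemma}\label{clt}
Assume $(\mathrm A_M)$. Fix $r$, and let $K=\lceil N^\epsilon\rceil$ with $\epsilon>0$ small in terms of $r$ and $\kappa$. Draw $w,w'$ independently from any two test laws at stage $M-K$. There is an event $\Omega'$ of overwhelming probability, determined at that stage, on which $\Gamma_K$ is bounded on $U\times U$ and for which
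\[
\E\Big[1_{\Omega'}\big(\sqrt{2ZK}\,\Im\Gamma_K(w,w')\big)^r\Big]=\E\mathcal N^r+O(K^{-1/5}).
\]
\end{lemma}
\begin{proof}
Boundedness holds w.o.p.\ by \eqref{all}. Let $x_a$ and $x'_b$ be the sites in $w$ and $w'$, and suppose that $o\le2$ of them are occupied. The sets $V\cap U_j$ and $V\setminus U_j$ have their expected sizes w.o.p., up to a factor $1+O(N^{-1/3})$. So, with an error $O(N^{-\kappa})$ in total variation, we may draw the test sites uniformly from their sets $V$, independently of the ordering, and occupy the $o$ designated ones after time $K+o$. This changes the expectation by $O(K^{r/2}N^{-\kappa})$, which is negligible. By \eqref{occ},
\[
\Gamma_K(w,w')=\zeta_{K+o}+O_\prec(1/K),\qquad \zeta_k=\sum_{a,b}\alpha_a\alpha'_b\Gamma_k(x_a,x_b').
\]
Each coefficient depends only on its own site, and $\sum|\alpha_a|^2=\sum|\alpha'_b|^2=1$.

We follow $\zeta_k$ from time $K^2$, applying Proposition \ref{local} with $k_*=k$ at each time. We freeze it if those bounds fail, or if test sites coincide or become occupied. This has probability $O(N^{-\kappa})$. We have $\zeta_k\prec k^{-1/2}$, and the increment $\Delta\zeta$ is $O_\prec(1/k)$. We claim that, in mean absolute value over the test sites,
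\begin{equation}\label{var}
\E_y\Delta\zeta=O(k^{-11/6}),\qquad \E_y|\Delta\zeta|^2=\frac1{Zk^2}+O_\prec(k^{-9/4}),\qquad \E_y(\Delta\zeta)^2=O_\prec(k^{-9/4}).
\end{equation}
The first bound is \eqref{rows}, which also shows that $\Delta_0$ is negligible in the other two. Expand these as sums of $\varpi$-integrals of four factors $u_y(\cdot)$. If some test site occurs only once, the integral, as a function of that site, is $\Gamma^\flat f$ with $\|f\|_2\prec k^{-3/2}$, up to a negligible diagonal term. By \eqref{ward} it is $O_\prec(k^{-5/2})$. The other terms are $k^{-2}|\alpha_a\alpha'_b|^2$ times the entry $(x_a,x'_b)$ of the operator square $P^2$, or of $L^2$ up to a phase, with an error $O_\prec(k^{-7/3})$. The rows of $P$ and $L$ have $L^2$ norm $O_\prec(1)$. So Proposition \ref{local}(a) gives $\|P^2(x,\cdot)-1/Z\|_2+\|L^2(x,\cdot)\|_2\prec k^{-1/4}$, which proves \eqref{var}.

Put $H_k(\zeta)=\E(\Im\zeta+\sigma_k\mathcal N)^r$, where $\sigma_k^2=\sum_{K+o<k'\le k}(2Zk'^2)^{-1}$. Its derivatives of order $i$ are $O_\prec(K^{-(r-i)/2})$ along the path. By Taylor's formula and \eqref{var}, the difference $\E H_{K+o}(\zeta_{K+o})-\E H_{K^2}(\zeta_{K^2})$ is at most
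\[
N^{o(1)}K^{-r/2}\sum_{k\ge K}\big(K^{1/2}k^{-11/6}+Kk^{-9/4}+K^{3/2}k^{-3}\big)\le N^{o(1)}K^{-r/2-1/4}
\]
in absolute value. Finally, $\zeta_{K^2}\prec1/K$ and $2ZK\sigma_{K^2}^2=1+O(1/K)$.
\end{proof}

\begin{lemma}\label{mom}
Let $f$ be continuous with compact support in $\R^q$, and let $\eta>0$. There is an integer $r_0$ with the following property. Suppose that the coordinates of $Y$ are polynomials of degree at most two in a Gaussian vector, and that the moments of $Y'$ of order at most $r_0$ are within $1/r_0$ of those of $Y$. Then $|\E f(Y)-\E f(Y')|\le\eta$.
\end{lemma}
\begin{proof}
Take a sequence of counterexamples with $r_0\to\infty$, and divide both vectors by $a=1+\|Y\|_{L^2}$. By hypercontractivity, $Y/a$ has uniform exponential tails. So, along a subsequence, $Y/a$ and $Y'/a$ have the same limit law. If $a$ stays bounded, this is a contradiction. The Carbery--Wright inequality \cite{CW} states that $\P(|Q|\le s\|Q\|_{L^2})\le C\sqrt s$ for Gaussian polynomials $Q$ of degree at most two. So if $a\to\infty$, the limit has no atom at $0$. Both expectations of $f$ then tend to $0$, again a contradiction.
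\end{proof}

\begin{theorem}\label{rot}
Let $N/2\le j_1\le N$, and assume $(\mathrm A_M)$ for $j_1\le M\le j_1+N^\kappa$. Fix $d$. Draw $\hat w_{x_1},\dots,\hat w_{x_d}$ independently from test laws at stage $j_1$, each vacant or occupied. Define the real symmetric matrix
\begin{equation}\label{R}
R_{ab}=\big(\hat w_{x_a},(S_{j_1}-E)^{-1}\hat w_{x_b}\big)-s_{x_a}1_{a=b}.
\end{equation}
Then, for every continuous $f$ with compact support and every orthogonal matrix $O$,
\[
|\E f(R)-\E f(ORO^T)|\le2\|f\|_\infty\,\P\big(\|\Gamma^{j_1,0}\|>\log^2N\big)+o(1).
\]
\end{theorem}
\begin{proof}
Fix $\eta>0$. Take $r_0$ from Lemma \ref{mom} for both $f$ and $f(O\cdot O^T)$, and take $K=\lceil N^\epsilon\rceil$ as in Lemma \ref{clt} for all $r\le2r_0$. Let $k_1=\lceil N^{\epsilon_0}\rceil$, where $\epsilon_0$ is small in terms of $\epsilon$ and $r_0$. Put
\[
k'=\lceil K/k_1^{10}\rceil,\qquad j_0=j_1+k_1-k',\qquad \Gamma^{(0)}=\Gamma^{j_1,0},\quad\Gamma^{(1)}=\Gamma^{j_1,k_1},\quad\Gamma^{(2)}=\Gamma^{j_0,K}.
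\]
The pairs $(j_0,k')$ and $(j_1,k_1)$ have the same sum $M$. Let $\mathcal F$ be generated by the first $j_0$ sites. With an error $o(1)$ in total variation, we may draw the test vectors, now called $w_1,\dots,w_d$, at stage $j_0$.

\emph{Step 1: reduction to a quadratic form.} Two uses of the resolvent identity give
\[
\Gamma^{(0)}=\Gamma^{(1)}+\Gamma^{(1)}W\Gamma^{(1)},\qquad W=k_1\bar\tau^{-1}+k_1^2\bar\tau^{-1}\Gamma^{(0)}\bar\tau^{-1}.
\]
On the event $\mathcal E=\{\|\Gamma^{(0)}\|\le\log^2N\}$ we have $\|W\|\le Ck_1^3$. We also have $\|\Gamma^{(0)}\|_{HS}\le Ck_1^2$ w.o.p.\ on $\mathcal E$, since $\Gamma^{(0)}=\Gamma^{(1)}(1+k_1\bar\tau^{-1}\Gamma^{(0)})$. For $w\in\mathcal H$, set
\[
\tilde w=(K-k')\int_{U_{j_0}}\Gamma^{(2)}(w,z)\bar\tau_z^{-1}w_z\,d\varpi(z).
\]
Then $G^{j_0,k'}(w-\tilde w)=G^{j_0,K}w$, so \eqref{ward} gives $\|w-\tilde w\|^2_{j_0,k'}=(k'/K)\|w\|^2_{j_0,K}$. By Proposition \ref{local}(c), $\|w_a-\tilde w_a\|_{j_1,k_1}\le k_1^{-4}$ with probability $1-o(1)$. Together with \eqref{all}, this shows that, in probability on $\mathcal E$,
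\begin{equation}\label{quad}
R_{ab}=\Re\int\psi(w_a)\,W\psi(w_b)\,d\varpi+o(1),\qquad \psi_y(w):=\Gamma^{(1)}(\tilde w,y)1_{y\in U_{j_1}}.
\end{equation}

\emph{Step 2: all test laws give the same moments to $\psi$.} Let $\mathcal H_K$ be the Euclidean space obtained from $\mathcal H$ with the form $\langle w,w'\rangle=\Im\Gamma^{(2)}(w,w')$, by dividing out null vectors. It is $\mathcal F$-measurable, and its norm is $\|\cdot\|_{j_0,K}$. We have $\tilde w=\int f_w(z)w_z\,d\varpi$ with $\|f_w\|_2\le C\sqrt K\|w\|_{j_0,K}$. This gives two bounds. By \eqref{all}, w.o.p.,
\begin{equation}\label{b1}
|\psi_y(w)|\le C\sqrt K\|w\|_{j_0,K}\quad\text{for all $w$ and $y$ simultaneously}.
\end{equation}
We set $\psi=0$ when this fails. Next, by \eqref{ward}, both norms in the hypothesis of Proposition \ref{local}(b) are w.o.p.\ at most $C\|f_w\|_2/\sqrt{k'}$ for $\Re\tilde w$ and $\Im\tilde w$. After rescaling, that statement gives
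\begin{equation}\label{b2}
|\psi_y(w)|\le k_1^6\|w\|_{j_0,K}\quad\text{w.o.p., for each $w$ known at stage $j_0$}.
\end{equation}

Let $r\le2r_0$. Let $\chi_1,\dots,\chi_r\in\mathcal H_K$ represent functionals of the form $\Re\psi_y$ or $\Im\psi_y$, with prescribed sites $y$, and put $\chi=\chi_1\otimes\dots\otimes\chi_r$. For two test laws, the tensor $\Theta=\int w^{\otimes r}d(\nu-\nu')(w)$ is $\mathcal F$-measurable. The number $\langle\Theta,\chi\rangle$ is the difference of the corresponding mixed moments of $\psi$ under $\nu$ and $\nu'$. Expand $\|\Theta\|^2$ into four terms. By Lemma \ref{clt}, their main parts cancel, and
\[
\E\,1_{\Omega'}\|\Theta\|^2\le CK^{-r/2-1/5}.
\]
Let $\chi'$ be a copy of $\chi$ that is conditionally independent given $\mathcal F$. Apply \eqref{b2} with $w=\chi_i'$, whose norm is at most $C\sqrt K$ by \eqref{b1}. We get $|\langle\chi_i,\chi_i'\rangle|\le Ck_1^6\sqrt K$ w.o.p., and this quantity is always $O(K)$. By Cauchy--Schwarz,
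\[
\E\big[\langle\Theta,\chi\rangle^2\,\big|\,\mathcal F\big]=\big\langle\Theta\otimes\Theta,\E[\chi\otimes\chi\,|\,\mathcal F]\big\rangle\le\|\Theta\|^2\,\E\Big[\prod_i\langle\chi_i,\chi'_i\rangle^2\,\Big|\,\mathcal F\Big]^{1/2}.
\]
Since $\|\Theta\|\le C$ on $\Omega'$, we conclude that
\begin{equation}\label{same}
\E\,1_{\Omega'}\langle\Theta,\chi\rangle^2\le Ck_1^{6r}K^{-1/5}.
\end{equation}

\emph{Step 3: these moments are Gaussian.} Call a variable negligible if, on an event of overwhelming probability, its $L^2$ norm is at most $k_1^CK^{-1/10}$, with $C$ depending only on $r_0$. By \eqref{b2}, $|\psi_y|\le Ck_1^6$ w.o.p.\ on the supports of the test laws. So by \eqref{same}, cumulants of order at most $2r_0$ agree for all test laws, up to negligible errors. But a cumulant of order $r$ under the mixed law is $2^{1-r/2}$ times its value under $\nu_0$. Hence these cumulants are negligible for $r\ne2$.

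Given the ordering, let $\Psi^1,\dots,\Psi^d$ be independent centered Gaussian vectors whose real and imaginary parts have the covariance of those of $\psi$ under $\nu_0$. The matrix $R^G_{ab}=\Re\int\Psi^aW\Psi^b\,d\varpi$ has an orthogonally invariant conditional law. Compare its conditional moments of order at most $r_0$ with those of the main term in \eqref{quad}. Each difference is an integral of negligible variables against copies of $W$ or $\overline W$. On $\mathcal E$, $W$ is a multiplier of size $O(k_1)$ plus a kernel of Hilbert--Schmidt norm $O(k_1^4)$. By Cauchy--Schwarz and the choice of $\epsilon_0$, the differences tend to $0$ in probability on $\mathcal E$. We apply Lemma \ref{mom} conditionally and let $\eta\to0$.
\end{proof}

\section{The sinc kernel case}
From now on, $X_1,X_2,\dots$ are i.i.d.\ with a density $p$ that is radial, Lipschitz and positive on the closed unit ball $\B\subset\R^3$, and zero outside. We fix $b>0$ and take $c=\sqrt{N/b}$ in \eqref{A}. Let $\sigma$ be the uniform probability on $S^2$. For $x\in\B$ and $\omega\in S^2$, put
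\[
\xx f(x,\omega)=\pi b\int_\R(fp)(x+s\omega)\,ds .
\]
For $\Im z>0$, consider the system
\begin{equation}\label{dyson}
m(x,z)=\frac{-1}{z(1+g(x,z))},\quad g(x,z)=\int h(x,\omega,z)\,d\sigma(\omega),\quad h(x,\omega,z)=\frac{-1}{z(1+\xx m(x,\omega,z))}.
\end{equation}
By Lemma \ref{qve} below, it has a unique bounded solution with $\sqrt z\,m$ and $\sqrt z\,h$ in the upper half-plane. Moreover $\int m(x,z)p(x)dx=\int(\lambda-z)^{-1}d\mu(\lambda)$ for a probability measure $\mu$ on $[0,\infty)$, which has a density $\rho$ on $(0,\infty)$. The \emph{bulk} $\Sigma$ is the set $\{\rho>0\}$, up to a null set.

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $A_N$, and let $\varphi_j$ be orthonormal eigenvectors with independent random signs. We normalize the GOE bulk process $\mathrm{Sine}_1$ to have intensity one, and write $\bar F(s)$ for the probability that its typical spacing exceeds $s$.

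\begin{theorem}\label{main}
Under these assumptions, the following hold as $N\to\infty$. In (ii) and (iv), $E$ is independent of the points and has any fixed probability density on $\Sigma$.
\begin{enumerate}
\item[(i)] $\frac1N\sum_j\delta_{\lambda_j}\to\mu$ weakly, almost surely.
\item[(ii)] $\sum_j\delta_{N\rho(E)(\lambda_j-E)}$ converges in law, jointly with $E$, to a $\mathrm{Sine}_1$ process independent of $E$.
\item[(iii)] For every compact interval $I\subset(0,\infty)$ and every $s>0$,
\[
\frac1N\,\E\,\#\{j:\lambda_j\in I,\ N(\lambda_{j+1}-\lambda_j)>s\}\longrightarrow\int_I\bar F(s\rho(\lambda))\rho(\lambda)\,d\lambda .
\]
\item[(iv)] Let $\lambda_j$ be the first eigenvalue above $E$, and fix $d$. Jointly with $(E,X_1,\dots,X_d)$, the vector $(\sqrt N\varphi_j(a))_{a\le d}$ converges in law to
\[
\Big(\sqrt{\Im m(X_a,E)/(\pi\rho(E))}\ \mathcal N_a\Big)_{a\le d},
\]
where the $\mathcal N_a$ are standard normal, independent of each other and of $(E,X_1,\dots,X_d)$.
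\end{enumerate}
\end{theorem}

\subsection{General properties of the limit equation and of the operator $T$}
\begin{lemma}\label{qve}
The assertions following \eqref{dyson} hold, and $\{\rho>0\}$ has positive measure. For almost every $E$ in this set, $m,g,h$ converge uniformly as $z=E+i\eta\to E$. The limits are rotation invariant and $\frac12$-H\"older, and they satisfy $\Im g\ge1/C$ and $|h|\ge1/C$, with $C$ depending on $E$. We take $\Sigma$ to be the set of these $E$.
\end{lemma}
\begin{proof}
Put $\zeta=\sqrt z$, $a=\zeta m$ and $e=\zeta h$. We view $e$ as a function on the lines meeting $\B$, and write $\mathcal Ye(x)$ for its mean over the lines through $x$. The system becomes
\[
-1/a=\zeta+\mathcal Ye,\qquad -1/e=\zeta+\xx a .
\]
The operators $\xx,\mathcal Y$ preserve positivity and are bounded in supremum norm. They are adjoint for the finite measures $p\,dx$ and $(\pi b)^{-1}d\sigma(\omega)dx^\perp$. For such equations, \cite[Theorem 2.1]{AEK} gives a unique bounded solution in the upper half-plane. Its components are Stieltjes transforms of symmetric probability measures on a fixed compact interval, and its $L^2$ norm is $O(1/|\zeta|)$. This yields $\mu$ and a locally bounded density on $(0,\infty)$. Uniqueness gives rotation invariance. Expansion at infinity shows that $\mu$ has mean one, so $\rho$ is not almost everywhere zero.

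Let $E>0$ be such that $\Im\int m(x,E+i\eta)p\,dx$ has a positive limit, and let $\eta$ be small. By the $L^2$ bound, $\Im a\ge1/C$ on a set of volume at least $1/C$. In polar coordinates around any $x\in\B$, this gives $\xx\Im a(x,\omega)\ge1/C$ on a set of directions of measure at least $1/C$. Let $A=1+\|a\|_\infty$. Splitting the integral below at $|x-y|=A^{-2/3}$, we get
\[
\int\xx|a|(x,\omega)\,d\sigma(\omega)\le C\int_\B\frac{|a(y)|}{|x-y|^2}dy\le CA^{1/3}.
\]
So $\Im e\ge A^{-2/3}/C$ on half of those directions. Hence $|a(x)|\le1/\mathcal Y\Im e(x)\le CA^{2/3}$. It follows that $A\le C$ and $\mathcal Y\Im e\ge1/C$, and therefore $\Im a\ge|a|^2/C$. Now $|\xx a|^2\le C\xx\Im a$, so
\[
1/|e|\ge\max(|\zeta|-|\xx a|,\ \xx\Im a)\ge1/C .
\]
Thus $|a|$ and $|e|$ are bounded above and below.

For bounded radial $f$, we have $\xx f=\pi b\int_u^1(fp)(\sqrt v)(v-u)^{-1/2}dv$ with $u=|x|^2-(x\cdot\omega)^2$. This is $\frac12$-H\"older in $u$. So $e$ and $a$ are $\frac12$-H\"older, uniformly in $\eta$. For almost every $E$, Fatou's theorem gives convergence at a countable dense set of points $x$, and equicontinuity finishes the proof.
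\end{proof}

Let $\mathcal H$ be the real Hilbert space of functions $f\in L^2(\sigma)$ with $f(-\omega)=\overline{f(\omega)}$. Put $v_x(\omega)=e^{ic\omega\cdot x}$, so that $A_N(i,j)=(v_{X_i},v_{X_j})$. We set
\[
T_f=N\int f(x)v_xv_x^T\,p(x)dx,\qquad T=T_1 .
\]
The operator $T$ plays the role of the deterministic factor in \cite{SG,JS}.

\begin{lemma}\label{ray}
We have $\|T\|\le C$. There is $\kappa_0>0$ such that, for $x\in\B$ and functions $f$ on $\B$ and $a$ on $S^2$,
\begin{equation}\label{rayeq}
\|T_f(av_x)-\xx f(x,\cdot)\,av_x\|\le CN^{-\kappa_0}\|f\|_{C^{1/2}}\|a\|_{C^{1/2}} .
\end{equation}
If $\Pi$ is the spectral projection of $T$ on $[0,\log^{-2}N]$, then $\|\Pi v_x\|^2\le C\log^{-2}N$.
\end{lemma}
\begin{proof}
For $F$ on $\R^3$, write $\mathcal T_F=N\int F(y)v_yv_y^Tdy$ and $\Phi(\xi)=\int F(x+y)e^{i\xi\cdot y}dy$. Then
\[
\mathcal T_F(av_x)(\omega)=v_x(\omega)\,N\int\Phi(c(\omega-\omega'))a(\omega')\,d\sigma(\omega').
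\]
For a fixed smooth cutoff $F$, Schur's test gives $\|\mathcal T_F\|\le C$. By domination, $\|\mathcal T_F\|\le C\|F\|_\infty$ for all $F$ supported in $2\B$.

Let $s=c^{-1/100}$, normalize the H\"older norms to one, and suppose first that $|\partial^iF|\le C_is^{-|i|}$ for all $i$. Then $\Phi$ is negligible for $|\xi|>s^{-2}$, and $\Phi,\nabla\Phi$ are bounded. Replacing the sphere by its tangent plane, and $a(\omega')$ by $a(\omega)$, costs $O(s^{-8}/c+s^{-5}/\sqrt c)$. By Fourier inversion,
\[
\frac N{4\pi c^2}\int_{\omega^\perp}\Phi(\xi)d\xi=\pi b\int F(x+u\omega)\,du .
\]
This proves \eqref{rayeq} when $fp$ is replaced by such an $F$.

Now let $F$ be the mollification of $fp$ at scale $s$. Then $|fp-F|\le F^\sharp$, where $F^\sharp$ is smooth at scale $s$, bounded, and $O(\sqrt s)$ outside a shell of width $O(s)$ around $\partial\B$. Its line integrals are $O(\sqrt s)$. By Cauchy--Schwarz and the smooth case,
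\[
\|\mathcal T_{fp-F}(av_x)\|^2\le C(\overline{av_x},\mathcal T_{F^\sharp}av_x)\le C\sqrt s .
\]
This proves \eqref{rayeq}.

Finally, let $\eta=\log^{-2}N$ and $a=\eta/(\xx1(x,\cdot)+\eta)$. The chord through $x$ in direction $\omega$ has length at least $2|\cos\angle(x,\omega)|$. So $\|a\|_{L^2}^2\le C\eta$. By \eqref{rayeq}, $\eta(T+\eta)^{-1}v_x=av_x+O(N^{-\kappa_0}\eta^{-2})$. We conclude with $\|\Pi v_x\|\le2\|\eta(T+\eta)^{-1}v_x\|$.
\end{proof}

\begin{remark}
If the factors in $HTH^T$ were free, as assumed in \cite{SG}, the limit law would have free cumulants $\kappa_r=\lim N^{-1}\operatorname{tr}T^r$. By Lemma \ref{ray}, $\kappa_r=\iint(\xx1)^{r-1}d\sigma\,p\,dx$. Its fourth moment would be $1+6\kappa_2+4\kappa_3+\kappa_4+2\kappa_2^2$. Expanding \eqref{dyson} gives the same expression for $\mu$, with $\kappa_2^2=(\E D(X_1))^2$ replaced by $\E D(X_1)^2$, where $D(x)=\frac b2\int p(y)|x-y|^{-2}dy$. For uniform points, $D$ is twice as large at the center as on the boundary. So the two laws differ for every $b$.
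\end{remark}

\subsection{Close pairs and verification of Condition $(\mathrm A_M)$}
Fix $E\in\Sigma$, and put $g_x=g(x,E)$ and $t=1/(1+g)$. By \eqref{dyson}, $h=1/(\xx t-E)$. Let $\mathcal P$ be a Poisson process of intensity $N^{1.1}p$. Outside an event of probability $o(1)$, we realize a cloud of $N'\le N$ i.i.d.\ points, with $N-N'$ fixed, as a uniform $N'$-subset of $\mathcal P$.

A point of $\mathcal P$ is \emph{bad} if another lies within distance $N^{-0.4}$. Let $U$ be the set of the other points, let $B$ be the set of bad points of the cloud, and put $S_0=\sum_{x\in B}v_xv_x^T$. Given $(\mathcal P,B)$, the rest of the cloud is a uniform subset of $U$ of size $j_1=N'-|B|$. So we are in the setting of Section 2. By Fubini's theorem, for almost every $E$, almost surely $E$ is not an eigenvalue of any possible $S_j$.

\begin{proposition}\label{init}
There are $\kappa,\gamma>0$ such that, with probability $1-o(1)$, Condition $(\mathrm A_M)$ holds for all $j_1\le M\le j_1+N^\kappa$.
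\end{proposition}
\begin{proof}
All estimates below hold with probability $1-o(1)$. A point is bad with probability $O(N^{-0.1})$. Hence $|B|\le N^{0.95}$, and $n/N^{1.1}$ and $M/N$ are $1+O(N^{-0.05})$. By Chernoff's bound, every ball of radius $r$ contains at most $C(Nr^3+\log N)$ points of the cloud.

\emph{Step 1: a bound on the resolvent.} Projection on spherical harmonics of degree at most $N$ changes each $v_x$ by $O(e^{-N})$, so the matrix inequalities apply. Let $S_{\rm bad}\ge S_0$ be the sum of $v_xv_x^T$ over all bad points of $\mathcal P$. By Mecke's formula, $\E S_{\rm bad}\le CT$. Split this sum over cubes of side $N^{-0.4}$. The contributions form $27$ families, each consisting of independent terms. No cube contains more than $40$ points, so we may discard the contribution of any cube that does. By \eqref{chern} and Lemma \ref{ray},
\[
\|S_{\rm bad}\|\le C\log N,\qquad\|\Pi S_{\rm bad}\Pi\|\le C/\log N .
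\]
Apply Freedman's inequality to the sum over $\mathcal P$, and remove the bad points. For $f=1$ and $f=t$, this gives
\begin{equation}\label{med}
\frac Mn\sum_{x\in U}f(x)v_xv_x^T=T_f+O(N^{-0.04}).
\end{equation}
Let $f$ be a complex unit vector and $s=\|(S_0+T_t-E)f\|$. Since $\Im t\le-1/C$, we have $(\bar f,Tf)\le Cs$. So $\|f-\Pi f\|^2\le Cs\log^2N$, and
\[
E\le Cs+(\bar f,S_0f)\le C/\log N+Cs\log^3N .
\]
Together with \eqref{med}, this shows that $G=G^{0,M}$ has norm $O(\log^3N)$.

\emph{Step 2: the entries.} For $x\in U$, mollify $h(x,\cdot)$ to an even function $h_x$ with $\|h_x\|_{C^4}\le N^{0.05}$. The uniform error is a negative power of $N$. Put $q_x=h_xv_x$. For $y\in\mathcal P\setminus\{x\}$, write $c(x-y)=r\omega$ with $|\omega|=1$, so that $r\ge N^{0.1}/C$. Averaging over the azimuth around $\omega$ and integrating by parts twice, we obtain
\begin{equation}\label{far}
(v_y,q_x)=\frac{h(x,\omega)\sin r+o(1)}{r}.
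\end{equation}
Consequently
\[
\|S_0q_x\|^2\le C\log N\sum_{y\in B}\frac1{N|x-y|^2}\le CN^{-0.01}\log N .
\]
Here we used dyadic shells for $|x-y|\le N^{-0.01}$ and $|B|\le N^{0.95}$ beyond. By \eqref{rayeq}, \eqref{med} and Step 1, there is $\kappa>0$ such that
\[
\|Gv_x-q_x\|\le N^{-2\kappa}\quad\text{and}\quad |(v_x,q_x)-g_x|\le N^{-2\kappa}\qquad(x\in U).
\]
We take $\kappa\le0.01$. With \eqref{far}, this gives the entrywise bounds in $(\mathrm A_M)$.

\emph{Step 3: the two gaps.} By \eqref{med}, $\frac Nn\sum_{y\in U}|(v_y,Gv_x-q_x)|^2=o(1)$. By Hoeffding's inequality, for fixed $\eta$ and all $x\in U$, the proportion of $y$ with $|\sin(c|x-y|)|\le\eta$ is at most $C\eta+o(1)$. So \eqref{far} implies the following. For each fixed $\epsilon>0$ and every $x\in U$, all but $\epsilon n$ sites $y$ satisfy
\begin{equation}\label{good}
P(x,y)\ge1/C_\epsilon,\qquad\arg L(x,y)=\arg\big(t(x)t(y)h(x,\omega)^2\big)+o(1).
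\end{equation}
With $\epsilon=1/4$, any two sites $x,x'$ share $n/2$ such $y$. Average $(f_x-f_{x'})^2\le2(f_x-f_y)^2+2(f_y-f_{x'})^2$ over these $y$, and then over $x,x'$. For real $f$, this gives
\[
\|f-Jf\|_2^2\le C\iint P(x,y)(f_x-f_y)^2d\varpi\,d\varpi .
\]
Since $P1=1+o(1)$, we obtain $P\le1-(1-J)/C+o(1)$. This is the first gap.

If the second gap fails, there are real unit vectors $f$ with $\int f\,(\Re L)f\,d\varpi\to1$ along a subsequence. Since $|L(x,y)|=P(x,y)$, the first gap forces $\||f|-Z^{-1/2}\|_2\to0$. Therefore
\begin{equation}\label{sgn}
\iint P(x,y)\big(1-\operatorname{sgn}f_x\operatorname{sgn}f_y\cos\arg L(x,y)\big)d\varpi\,d\varpi\to0 .
\end{equation}
By rotation invariance, $h(0,\omega)=g(0)$, and $t(0)g(0)=g(0)/(1+g(0))$ is not real. So there is a fixed ball around $0$ in which every pair satisfying \eqref{good} has $\cos\arg L\le1-1/C$. The function $f$ has constant sign on at least half of the sites in this ball. For small $\epsilon$, this contradicts \eqref{sgn}.
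\end{proof}

\subsection{Law of the resolvent and eigenvalue distribution of $A_N$}
To a real symmetric $d\times d$ matrix $R$ we attach the Lagrangian subspace $\Lambda(R)=\{\xi+iR\xi:\xi\in\R^d\}$ of $\C^d$ and the symmetric unitary matrix $\mathsf S=(1+iR)(1-iR)^{-1}$. Replacing $\Lambda$ by $V\Lambda$, with $V$ unitary, replaces $\mathsf S$ by $V\mathsf SV^T$. The unique invariant law of $\mathsf S$ is the circular orthogonal ensemble (COE), and $R$ is then called a \emph{Cauchy matrix}.

We use the following classical facts \cite{Fo}. A COE matrix has Haar distributed real eigenvectors, independent of its eigenvalues. Its eigenangles, multiplied by $d/2\pi$, have intensity one and converge locally to $\mathrm{Sine}_1$. The entry $\mathsf S_{dd}$ is rotation invariant, and $|\mathsf S_{dd}|^2$ has law $\mathrm{Beta}(1,\frac{d-1}2)$.

Until the proof of (iii), $E$ is uniform on a compact set $I\subset\Sigma$ of positive measure. General densities follow by approximation in $L^1$.

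\begin{theorem}\label{cauchy}
Fix $d$, put $m_a=m(X_a,E)$, and define $\mathsf C$ by
\[
(A_N-E)^{-1}(a,a')=\Re m_a\,1_{a=a'}+\sqrt{\Im m_a\Im m_{a'}}\ \mathsf C_{aa'},\qquad a,a'\le d .
\]
Then $\mathsf C$ converges in law, jointly with $(E,X_1,\dots,X_d)$, to a Cauchy matrix independent of these variables.
\end{theorem}
\begin{proof}
Let $x_a=X_a$ for $a\le d$, and let $x_{d+1},x_{d+2},\dots$ be further independent points. For $D\ge\max(d,2)$, let $R$ be the matrix \eqref{R} for the cloud $\{X_{d+1},\dots,X_N\}$ and the vacant test points $x_1,\dots,x_D$. Let $R'$ be this matrix after $x_1$ has joined the cloud and become occupied.

These matrices are tight. Indeed, by Boole's identity, the set of $E$ with $|(v,(S-E)^{-1}v)|>s$ has measure $2\|v\|^2/s$ when $S$ is symmetric of finite rank, and off-diagonal entries follow by polarization. Pass to a joint subsequential limit for all $D$, including $E$, the $x_a$ and the $g(x_a,E)$.

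Condition on $x_a\in V_a$, where the $V_a$ have positive volume, and realize the cloud and the test points in $\mathcal P$. Up to $o(1)$ in total variation, the test points follow the test laws associated with the sets $V_a\cap U$. By \eqref{med}, $\|\Gamma^{j_1,0}\|\le C/(N\operatorname{dist}(E,\operatorname{Sp}S_{j_1}))$. This distance is below $1/(N\log N)$ only on a set of energies of measure $O(1/\log N)$. Apply Proposition \ref{init} and Theorem \ref{rot}, and integrate over any Borel set of energies. In the limit, given $E$ and $x_1,\dots,x_D$, the laws of both $R$ and $R'$ are orthogonally invariant.

Put $\beta=(1+\Re g_{x_1})/\Im g_{x_1}=\cot\vartheta$, with $0<\vartheta<\pi$. The Sherman--Morrison formula gives, for $a,a'\ge2$,
\[
R'_{11}=\frac{\beta R_{11}-1}{\beta+R_{11}},\qquad R'_{1a}=\frac{\sqrt{1+\beta^2}\,R_{1a}}{\beta+R_{11}},\qquad R'_{aa'}=R_{aa'}-\frac{R_{a1}R_{1a'}}{\beta+R_{11}} .
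\]
This says exactly that $\Lambda(R')=V\Lambda(R)$, where $V=\operatorname{diag}(e^{-i\vartheta},1,\dots,1)$. So the stabilizer of the conditional law of $\Lambda(R)$ is a closed subgroup of $\mathrm U(D)$ containing $\mathrm O(D)$ and $V^{-1}\mathrm O(D)V$. Its Lie algebra contains all real antisymmetric matrices, and also $i\sin\vartheta\,(e_1e_2^T+e_2e_1^T)$. Orthogonal conjugates of $e_1e_2^T+e_2e_1^T$ span the real symmetric matrices of trace zero. Hence the stabilizer contains $\mathrm{SU}(D)$.

Condition now on $(E,x_1,\dots,x_d)$ only, and let $\mathsf S^{(D)}$ be the unitary matrix attached to $R$. The group $\mathrm{SU}(D)$ is transitive on symmetric unitary matrices of given determinant. It remains to show that the determinant is uniform. The conditional laws for different determinants are images of each other under matrices $\operatorname{diag}(e^{i\alpha},1,\dots,1)$, which fix the last diagonal entry $s$ of $\mathsf S^{(D)}$. So $s$ is independent of the determinant and has its COE law. Since $(1-iR)^{-1}=(1+\mathsf S^{(D)})/2$, Cramer's rule gives
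\[
\det\mathsf S^{(D-1)}=\det\mathsf S^{(D)}\cdot\frac{1+\bar s}{1+s}.
\]
For an integer $l\ne0$, the $l$-th moment of the last factor is $1-2l^2/D+O_l(D^{-3/2})$. The product of these numbers over large $D$ diverges to zero. Thus $\E(\det\mathsf S^{(d)})^l=0$, and the $d\times d$ corner of $R$ is a Cauchy matrix.

Occupying $x_1,\dots,x_d$ in turn multiplies its Lagrangian subspace by a diagonal unitary, which preserves this law. The resulting matrix is $\mathsf C$. Indeed, $g/(1+g)=1+Em$, and for $S=\sum_{i\le N}v_{X_i}v_{X_i}^T$ we have $(v_{X_a},(S-E)^{-1}v_{X_{a'}})=1_{a=a'}+E(A_N-E)^{-1}(a,a')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $f(w)=w/(1-i\epsilon w)$ with $\epsilon>0$. The functions
\[
F_N(z)=\E f\big((A_N-z)^{-1}(1,1)\big)-\int f(m(x,z))p(x)dx
\]
are holomorphic and uniformly bounded in the upper half-plane. By Theorem \ref{cauchy} with $d=1$ and Poisson's formula, $\int_IF_N(E+i0)dE\to0$ for every compact $I\subset\Sigma$. So any weak-$*$ limit in $H^\infty$ vanishes on a boundary set of positive measure, and is therefore zero. Thus $F_N(z)\to0$. Letting $\epsilon\to0$ gives $\frac1N\E\operatorname{tr}(A_N-z)^{-1}\to\int m\,p\,dx$. Changing one point changes $A_N$ by a matrix of rank at most two, so McDiarmid's inequality gives almost sure convergence.
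\end{proof}

\subsection{Local eigenvalue statistics of $A_N$}
\begin{proof}[Proof of Theorem \ref{main}(ii)]
Put $u_j=N(\lambda_j-E)$ and $\Xi_N=\sum\delta_{u_j}$. Averaging over $E$ shows that $\Xi_N$ has intensity at most $1/|I|$. By (i) and the compactness of $I$, it also gives, for $s>0$,
\begin{equation}\label{int}
\limsup_N\E\,\Xi_N(0,s]\le s\mu(I)/|I|=s\,\E\rho(E).
\end{equation}
Let $Y_d$ be the $d\times d$ corner of $(A_N-E)^{-1}$, divided by $d$, with its diagonal removed. We describe $Y_d$ in two ways. Below, $o(1)$ tends to zero in probability when $N\to\infty$ along a subsequence, then $d\to\infty$, and then a cutoff $\ell\to\infty$. For matrices it refers to the operator norm.

First, write the eigenvalues of $\mathsf C$ as $\cot(\pi s_l/d)$ with $|s_l|\le d/2$, and let $o_l$ be its eigenvectors. By Theorem \ref{cauchy}, the $s_l$ converge to a $\mathrm{Sine}_1$ process independent of $E$. Put $\xi_l(a)=o_l(a)\sqrt{\Im m_a/(\pi\rho(E))}$. We have $\E[\Im m_a\,|\,E]=\pi\rho(E)$, and the $o_l$ are asymptotically Haar distributed. So the $\xi_l$ with $|s_l|\le\ell$ are orthonormal up to $o(1)$, and their entries are uniformly $o(1)$. For a Cauchy matrix, the other eigenvalues contribute $O(1/\ell)$ to $\E\|\mathsf C/d\|_{HS}^2$. Hence
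\begin{equation}\label{Y1}
Y_d=\sum_{|s_l|\le\ell}\frac{\rho(E)}{s_l}\,\xi_l\xi_l^T+o(1).
\end{equation}

Second, put $\eta_j=\sqrt{N/d}\,(\varphi_j(a))_{a\le d}$. By exchangeability, the eigenvalues with $|u_j|>\ell$ contribute to $Y_d$ a matrix of mean squared Hilbert--Schmidt norm at most $\frac N{N-1}\E\sum_{|u_j|>\ell}u_j^{-2}\le C/\ell$. The number of the other eigenvalues is tight, and so is $\max1/|u_j|$. The empirical measure of the $N$ vectors $(\sqrt N\varphi_j(a))_{|u_j|\le\ell}$, $a\le N$, has the identity as its matrix of second moments. It is therefore tight, and by Fatou's lemma the matrix of second moments of any limit is at most the identity. The indices $a\le d$ form a random sample from this measure. By the law of large numbers, the Gram matrix of these $\eta_j$ is at most $1+o(1)$, and their entries are uniformly $o(1)$. Thus
\begin{equation}\label{Y2}
Y_d=\sum_{|u_j|\le\ell}\frac1{u_j}\,\eta_j\eta_j^T+o(1),\qquad\Big\|\sum_{|u_j|\le\ell}\eta_j\eta_j^T\Big\|\le1+o(1).
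\end{equation}

Let $(\Xi,\Xi')$ be a joint limit of $\Xi_N$ and $\sum\delta_{s_l/\rho(E)}$. Relabel the positive points so that $0<s_1<s_2<\cdots$ and $0<u_1\le u_2\le\cdots$, with $u_l=\infty$ if there is no such point. The min-max principle, applied to \eqref{Y1} and \eqref{Y2}, gives $\rho(E)/s_l\le1/u_l$ for all $l\ge1$. That is, $\Xi'(0,s]\le\Xi(0,s]$ for all $s$. But $\E\,\Xi'(0,s]=s\,\E\rho(E)$. By \eqref{int}, the two counts agree almost surely. The same argument applies to the negative points, so $\Xi=\Xi'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iv)]
We keep this labelling. By \eqref{Y1} and the equality just proved, $\xi_1^TY_d\xi_1=1/u_1+o(1)$. The limit process is simple, so $u_1<u_2$ in the limit. Then \eqref{Y2} forces $(\xi_1^T\eta_1)^2\ge1-o(1)$ and $\|\eta_1\|\le1+o(1)$. Hence $\eta_1=\pm\xi_1+o(1)$. By exchangeability, $\sqrt d\,(\eta_1(a)\mp\xi_1(a))=o(1)$ for each fixed $a$. Finally, the variables $\sqrt d\,o_1(a)$ converge to independent standard normal variables, independent of $E$ and of the points $X_a$.
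\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Now $I$ is a compact interval in $(0,\infty)$ and $E$ is a variable of integration. We have
\[
\int_I\P\big(\Xi_N[-s,0)>0\big)dE=\frac1N\,\E\sum_{\lambda_j\in I,\ j<N}\min\big(s,N(\lambda_{j+1}-\lambda_j)\big)+O(s/N).
\]
By (i), $\int_I\E\,\Xi_N[-s,0)\,dE\le s\mu(I)+o(1)$. By (ii) and Fatou's lemma, the integral over $I\cap\Sigma$ is already at least $s\mu(I)-o(1)$. So $I\setminus\Sigma$ contributes $o(1)$. By (ii), the left side converges to $\int_I\int_0^{s\rho(E)}\bar F(u)\,du\,dE$. The main term on the right is concave in $s$, and the limit is differentiable. So the right derivatives converge, which is (iii).
\end{proof}

\section{Conclusion}
For independent points with a positive radial Lipschitz density on the closed ball, and for any fixed $N/c^2$, the three-dimensional sinc matrix has GOE bulk statistics and Gaussian eigenvector entries, after averaging over the energy. The shape of the cloud enters only through \eqref{dyson}, which gives both the eigenvalue density and the eigenvector profile. We have not treated a fixed energy or the spectral edges. The cube of \cite{SG} and the untruncated Gaussian cloud of \cite{V} are not covered either, since Lemmas \ref{qve} and \ref{ray} use the geometry of the ball. Section 2 makes no use of that geometry, and applies to any Gram matrix for which Condition $(\mathrm A_M)$ can be verified.

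\end{document}
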